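# Constructing an approximate subgradient from optimally few directional derivatives in three or more variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khan and Yuan proved that four directional derivatives determine a Clarke subgradient of any locally Lipschitz, directionally differentiable function of two variables, and left higher dimensions open. This article determines, for every fixed $n\ge3$ and up to constant factors, how many directional derivatives a deterministic method needs in order to come within distance $\varepsilon$ of a subgradient of a $1$-Lipschitz function of $n$ variables. The answer is $\Theta(\varepsilon^{-(n-2)/2})$ in general and $\Theta(\sqrt{\log(1/\varepsilon)})$ for convex functions. No terminating deterministic method always returns an exact subgradient, even for convex functions of three variables. An exact subgradient of a convex function is obtained, however, whenever the subdifferential has nonempty interior. Consequences are given for compact convex sets, parametric differential equations, and optimal-value functions.

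## 1 Introduction

Most methods for nonsmooth optimization ask for one subgradient at each point they visit. Many models supply directional derivatives more readily: through an auxiliary differential equation for a dynamic system [12], or through Danskin's formula for an optimal-value function [4]. It is therefore natural to ask how many directional derivatives one subgradient costs.

Khan and Yuan [8] answered this question for two variables. If $f$ is locally Lipschitz and directionally differentiable at $x\in\mathbb R^2$, then its *compass difference*, with components $\frac12(f'(x;e_{(i)})-f'(x;-e_{(i)}))$, belongs to Clarke's generalized gradient $\partial f(x)$. They showed that this formula fails in $\mathbb R^3$ and proposed an extension to more variables as future work. Their counterexample concerns only the coordinate directions, so it leaves room for other directions, nonlinear formulas, and adaptive choices.

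This article gives an extension to every dimension and proves that its order is optimal. Suppose that $\partial f(x)$ lies in the unit ball. The worst-case number of evaluations that a deterministic method needs to find a point within distance $\varepsilon$ of $\partial f(x)$ is as follows, with constants depending only on $n$.

| Functions | $n=2$ (from [8]) | $n\ge3$ (this article) |
|---|---|---|
| Lipschitz, directionally differentiable | at most 4, even for $\varepsilon=0$ | $\Theta(\varepsilon^{-(n-2)/2})$, by Theorem 3.6 and Proposition 4.1 |
| Convex | at most 4, even for $\varepsilon=0$ | $\Theta(\sqrt{\log(1/\varepsilon)})$, by Theorem 3.11 and Proposition 4.2 |

Thus the best error after $N$ evaluations is of order $N^{-2/(n-2)}$ in general, and is $e^{-\Theta(N^2)}$ under convexity.

Several earlier results are closely related. Audet and Hare [1] reconstruct polyhedral subdifferentials in the plane, and those with at most three vertices in $\mathbb R^n$. Our convex method shares with their Algorithm 4.3 the idea of adding one coordinate at a time and reading off heights with tilted directions, but it needs no polyhedrality. For general convex sets, the oracle reductions of Grötschel, Lovász, and Schrijver [6, Chapter 4], and the randomized reductions of Lee, Sidford, and Vempala [10], give bounds polynomial in $n$ and $\log(1/\varepsilon)$. Those methods tolerate inexact oracles. Ours uses exact values, as [8] does, and is sublogarithmic in $1/\varepsilon$.

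Without convexity, a standard approach is to average the gradient of $f'(x;\cdot)$ over the unit ball. This average is a spherical integral of $f'(x;\cdot)$, as in the formula for the Steiner point [14], and quadrature on an $\varepsilon$-net takes $O(\varepsilon^{-(n-1)})$ evaluations. For the different task of finding a Goldstein stationary point, Ding and Yuan [5] and Kornowski [9] recently proved deterministic lower bounds exponential in $n$. The bounds in [5] have exponent $(n-2)/2$ in $1/\varepsilon$ from below and $n+1$ from above. Our Proposition 4.1 adapts their interpolation construction to positively homogeneous functions. The principal contributions here are the method that attains this lower bound, with no logarithmic loss, and both bounds in the convex case.

Section 2 collects the required background. Section 3 constructs the methods, and Section 4 presents the counterexamples that establish their optimality, followed by applications.

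## 2 Mathematical background

Norms and distances are Euclidean unless marked otherwise. The closed unit ball is $\mathbb B$, and its volume in $\mathbb R^m$ is $\omega_m$. The coordinate vectors are $e_{(i)}$. Subscripts denote components of vectors, and superscripts index families of vectors. We write $a\lesssim b$ if $a\le cb$ for a constant $c$ depending only on the dimension.

### 2.1 Directional derivatives and convex subgradients

The directional derivative of $f$ at $x$ is $f'(x;d):=\lim_{t\downarrow0}(f(x+td)-f(x))/t$. The support function of a nonempty compact convex set $C$ is $\sigma_C(d):=\max_{c\in C}\langle c,d\rangle$. If $f$ is convex on an open convex set, then $f'(x;\cdot)=\sigma_{\partial f(x)}$. Conversely, $\partial\sigma_C(0)=C$. By separation, for $\delta\ge0$,
$$
\operatorname{dist}(v,C)\le\delta\iff\sigma_{C-v}(u)\ge-\delta\ \text{ for all unit vectors }u. \tag{2.1}
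$$
One evaluation of $\sigma_C$ suffices to evaluate the support function of any known affine image of $C$, or of $C+\delta\mathbb B$.

John's theorem [7] states that each compact convex $K\subset\mathbb R^m$ with nonempty interior admits a point $s$ and a symmetric positive definite matrix $A$ with
$$
s+A\mathbb B\subset K\subset s+mA\mathbb B. \tag{2.2}
$$

### 2.2 Nonsmooth analysis

For locally Lipschitz $f$, Clarke's generalized gradient $\partial f(x)$ is the compact convex set whose support function is
$$
f^\circ(x;d):=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+td)-f(y)}{t}.
$$
It is also the convex hull of the limits of gradients at points tending to $x$ [3, Theorem 2.5.1]. Lebourg's theorem [3, Theorem 2.3.7] gives $f(y)-f(z)=\langle c,y-z\rangle$ for some $w$ on the segment $[y,z]$ and some $c\in\partial f(w)$.

Suppose that $f$ is also directionally differentiable at $x$, and put $\psi:=f'(x;\cdot)$. Then $\psi$ is positively homogeneous, and
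$$
\psi(y)-\psi(z)=\lim_{t\downarrow0}\frac{f(x+ty)-f(x+tz)}t\le\sigma_{\partial f(x)}(y-z). \tag{2.3}
$$
Hence $\partial\psi(0)\subset\partial f(x)$, and $\psi$ is $L$-Lipschitz if $\partial f(x)\subset L\mathbb B$. Moreover,
$$
c\in\partial\psi(w)\quad\Longrightarrow\quad c\in\partial\psi(0)\ \text{ and }\ \langle c,w\rangle=\psi(w). \tag{2.4}
$$
Indeed, where $\psi$ is differentiable, homogeneity gives $\nabla\psi(tw)=\nabla\psi(w)$ for $t>0$ and $\langle\nabla\psi(w),w\rangle=\psi(w)$. Taking limits and convex combinations yields (2.4).

If $f$ is L-smooth in Nesterov's sense [11], with lexicographic subdifferential $\partial_{\mathrm L}f(x)$, then each difference $\psi(y)-\psi(z)$ equals $\langle c,y-z\rangle$ for some $c\in\operatorname{conv}\partial_{\mathrm L}f(x)$ [8, Section 3.2]. In that case, therefore,
$$
\partial\psi(0)\subset\operatorname{cl}\operatorname{conv}\partial_{\mathrm L}f(x). \tag{2.5}
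$$

## 3 Approximating a subgradient from directional derivatives

This section proves the two upper bounds. The nonconvex and convex constructions are independent of each other.

### 3.1 Methods and test sets

**Definition 3.1.** A *method* is a deterministic rule that calls an oracle for $d\mapsto f'(x;d)$, choosing each direction from the previous answers, and then returns a vector. Its *error* is the distance from that vector to $\partial f(x)$. Arithmetic is exact, and only oracle calls are counted.

By (2.3), any two calls give a lower bound on $\sigma_{\partial f(x)}$ in the direction of their difference. So $N$ calls can test about $N^2$ directions. The next lemma exploits this, using the baby-step giant-step decomposition of Shanks [15], while allowing a different resolution in each coordinate.

**Lemma 3.2.** *Let $m\ge2$ and $0<b_1\le\dots\le b_m\le1$. There is a set $P\subset\mathbb B\subset\mathbb R^m$ with*
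$$
|P|\lesssim b_1^{-(2m-3)/4}\,b_m^{-1/4}
$$
*such that, for each unit vector $u$, there are $p,q\in P$ and $t\ge1/(4\sqrt m)$ with*
$$
\sum_{i=1}^m\Big(\frac{p_i-q_i-tu_i}{b_i}\Big)^2\le1 .
$$

*Proof.* Rescale $u$ so that $\|u\|_\infty=1$, and put $z_i:=u_i/b_i$. Then $1\le1/b_m\le\|z\|_\infty\le1/b_1$. Choose $t\in[1,2)$ so that $\|tz\|_\infty=2^k$ for an integer $k\ge0$. At most $2+\log_2(b_m/b_1)$ values of $k$ can occur. Fix $j$ with $tz_j=\pm2^k$, and round the components of $tz$ toward zero to obtain $\zeta\in\mathbb Z^m$. For $i\ne j$,
$$
|\zeta_i|\le M_i:=2/\max\{b_i,b_j\}.
$$
Put $h_i:=\lceil\sqrt{M_i}\rceil$, which is at most $M_i$ because $M_i\ge2$. Write $\zeta_i=h_i\alpha_i-\beta_i$ with integers $|\alpha_i|\le h_i$ and $0\le\beta_i<h_i$. Define
$$
p_i:=b_ih_i\alpha_i,\quad q_i:=b_i\beta_i\quad(i\ne j),\qquad p_j:=b_j\zeta_j,\quad q_j:=0.
$$
Then $p,q\in[-4,4]^m$ and $|p_i-q_i-tu_i|\le b_i$ for all $i$.

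For fixed $j$, $k$, and sign of $z_j$, the number of points $p$ and $q$ that can arise is at most
$$
2\prod_{i\ne j}(2h_i+1)\lesssim\prod_{i\ne j}\max\{b_i,b_j\}^{-1/2}\le b_1^{-(m-2)/2}b_m^{-1/2},
$$
since at least one of these maxima equals $b_m$. Also, $2+\log_2(b_m/b_1)\lesssim(b_m/b_1)^{1/4}$. Collecting all these points and dividing them by $4\sqrt m$ gives the required set $P$. ∎

### 3.2 Nonconvex functions of several variables

We first work without homogeneity, in the following setting.

**Assumption 3.3.** Let $m\ge2$, and let $C\subset\mathbb B\subset\mathbb R^m$ be an unknown nonempty compact convex set. A function $g:\mathbb B\to\mathbb R$ can be evaluated, and satisfies $g(y)-g(z)\le\sigma_C(y-z)$ for all $y,z\in\mathbb B$.

The next lemma locates a point of $C$ with small relative error in any prescribed ellipsoidal norm. It uses a known principle: a Lipschitz function is almost affine near the middle of a chord of almost maximal slope (see Preiss [13] and Bates et al. [2]). Here that behavior needs to be checked only on a test set.

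**Lemma 3.4.** *Suppose that Assumption 3.3 holds. Let $\eta\in(0,1)$ and $s\in3\mathbb B$, and let $A$ be symmetric with eigenvalues $0<a_1\le\dots\le a_m\le3$. Then a vector $v$ with*
$$
\operatorname{dist}\big(v,A^{-1}(C-s)\big)\le\eta\max\{1,\|v\|\}
$$
*can be computed from at most $c(m,\eta)\,a_1^{-(2m-3)/4}a_m^{-1/4}$ evaluations of $g$.*

*Proof.* After an orthogonal change of coordinates, $A=\operatorname{diag}(a_1,\dots,a_m)$. Put $D:=A^{-1}(C-s)$, and define $G(\xi):=g(A^{-1}\xi)-\langle s,A^{-1}\xi\rangle$ on $a_1\mathbb B$. Then
$$
G(\xi)-G(\xi')\le\sigma_D(\xi-\xi'),\qquad\sigma_D(d)\le4\|A^{-1}d\|. \tag{3.1}
$$
Let $\kappa:=\eta/(52\sqrt m)$. We maintain an ordered pair $(y,z)$ of distinct points whose slope $\lambda:=(G(z)-G(y))/\|z-y\|$ is nonnegative. By (3.1), $\lambda\le4/a_1$. The initial pair consists of $\pm\frac{a_1}2e_{(1)}$, suitably ordered.

In each round, write $y=o-\rho e$ and $z=o+\rho e$, with $\rho>0$ and $\|e\|=1$. Put
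$$
v:=\lambda e,\qquad\Lambda:=\max\{1,\lambda\},\qquad b_i:=\kappa\min\{1,\Lambda a_i\},
$$
and take $P$ from Lemma 3.2. The residual
$$
R(\xi):=G(\xi)-G(y)-\langle v,\xi-y\rangle
$$
vanishes at $y$ and $z$. Evaluate it at every $\xi\in o+\kappa\rho P$, and proceed as follows.

- If some $R(\xi)>4\kappa^2\rho\Lambda$, begin a new round with the pair $(y,\xi)$.
- Otherwise, if some $R(\xi)<-4\kappa^2\rho\Lambda$, begin a new round with the pair $(\xi,z)$.
- Otherwise, return $v$.

When the pair changes, its new half-length and the displacement of its midpoint are both at most $(1+\kappa)\rho/2\le2\rho/3$. The balls $o+2\rho\mathbb B$ are therefore nested, so all evaluations take place in $a_1\mathbb B$.

*Number of evaluations.* The difference vector of a new pair is $d=\rho(e\pm\kappa p)$ for some $p\in\mathbb B$. Thus $0<\|d\|\le2\rho$, and $d$ makes an acute angle with $e$ whose sine is at most $\kappa$. In particular, $\langle e,d\rangle\ge(1-\kappa^2)\|d\|$. The new slope is at least
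$$
\frac{\lambda\langle e,d\rangle+4\kappa^2\rho\Lambda}{\|d\|}\ge(1-\kappa^2)\lambda+2\kappa^2\Lambda\ge\lambda+\kappa^2\Lambda .
$$
Hence $1+\lambda$ grows by a factor of at least $1+\kappa^2/2$ per round. The procedure terminates, and $\Lambda\ge\frac12(1+\kappa^2/2)^k$ in round $k=0,1,\dots$.

Since $\Lambda a_1\le4$ and $a_m\le3$, we have $b_1\ge\kappa\Lambda a_1/4$ and $b_m\ge\kappa a_m/3$. As $2m-3\ge1$, a round costs at most
$$
c'(m,\eta)\,\Lambda^{-1/4}a_1^{-(2m-3)/4}a_m^{-1/4}
$$
evaluations. Summing the resulting geometric series gives the stated bound.

*Accuracy.* Consider the last round and any unit vector $u$. Take $p,q,t$ from Lemma 3.2, and put $w:=p-q-tu$. Then $\|w\|\le\kappa$ and $\|A^{-1}w\|\le\kappa\Lambda$, so $\sigma_{D-v}(w)\le5\kappa\Lambda$. By (3.1) and the stopping rule,
$$
\kappa\rho\,\sigma_{D-v}(p-q)\ge R(o+\kappa\rho p)-R(o+\kappa\rho q)\ge-8\kappa^2\rho\Lambda .
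$$
Subadditivity gives $t\,\sigma_{D-v}(u)\ge-13\kappa\Lambda$, and so $\sigma_{D-v}(u)\ge-\eta\Lambda$. Now apply (2.1). ∎

The relative error $\eta$ will be held constant. High absolute accuracy comes from adapting the norm: each use of Lemma 3.4 either halves the current error or doubles the volume of a set known to lie near $C$.

**Lemma 3.5.** *Under Assumption 3.3, for each $\varepsilon\in(0,1]$, a point within distance $\varepsilon$ of $C$ can be computed from $\lesssim\varepsilon^{-(m-1)/2}$ evaluations of $g$.*

*Proof.* The origin is within distance $1$ of $C$. It suffices to show that a point $s^0$ within distance $r\le1$ of $C$ can be improved to a point within distance $r/2$ using $\lesssim r^{-(m-1)/2}$ evaluations, since these costs form a geometric series over $r=1,\frac12,\frac14,\dots$.

Fix $\eta:=\min\{\frac13,\ \omega_{m-1}/(8m^{m+1}\omega_m)\}$. Starting from $K_0:=s^0+r\mathbb B$, we construct compact convex sets with
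$$
K_0\subset K_k\subset C+2r\mathbb B\subset3\mathbb B,\qquad\operatorname{vol}K_k\ge2^k\operatorname{vol}K_0. \tag{3.2}
$$
Given $K_k$, choose $s$ and $A$ as in (2.2). By (3.2), $s\in3\mathbb B$, and the extreme eigenvalues of $A$ satisfy
$$
a_1\ge r/m,\qquad2^{k/m}r/m\le a_m\le3.
$$
Lemma 3.4 therefore returns a vector $v$ at a cost
$$
\lesssim2^{-k/(4m)}\,r^{-(m-1)/2}. \tag{3.3}
$$
With $\theta:=\eta\max\{1,\|v\|\}$, there is some $w\in\mathbb B$ for which $c:=s+A(v+\theta w)\in C$. The point
$$
s^+:=s+\frac{Av}{1+\theta}=\frac1{1+\theta}\,c+\frac\theta{1+\theta}\,(s-Aw)
$$
can be computed without knowing $w$. Since $s-Aw\in K_k\subset C+2r\mathbb B$, convexity gives
$$
\operatorname{dist}(s^+,C)\le\frac{2r\theta}{1+\theta}.
$$
If $\theta\le\frac13$, this is at most $r/2$, and we return $s^+$.

If $\theta>\frac13$, then $\theta=\eta\|v\|$, so
$$
\|A^{-1}(s^+-s)\|=\frac{\theta}{\eta(1+\theta)}>\frac1{4\eta}.
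$$
Put $K_{k+1}:=\operatorname{conv}(K_k\cup\{s^+\})\subset C+2r\mathbb B$. The set $A^{-1}(K_{k+1}-s)$ contains a cone of height $1/(4\eta)$ over an $(m-1)$-dimensional unit ball. Its volume is thus at least
$$
\frac{\omega_{m-1}}{4m\eta}\ge2m^m\omega_m\ge2\operatorname{vol}A^{-1}(K_k-s).
$$
This proves (3.2) for $k+1$. The volumes in (3.2) are bounded, so a point is eventually returned. Summing (3.3) over $k$ bounds the cost. ∎

Homogeneity of the directional derivative removes one dimension, which gives the main result.

**Theorem 3.6.** *Let $n\ge3$, $L>0$, and $\varepsilon\in(0,1]$. There is a method that makes $\lesssim\varepsilon^{-(n-2)/2}$ calls and has the following property. If $X\subset\mathbb R^n$ is open, $f:X\to\mathbb R$ is locally Lipschitz and directionally differentiable at $x\in X$, and $\partial f(x)\subset L\mathbb B$, then the returned vector $s$ satisfies*
$$
\operatorname{dist}(s,\partial f(x))\le\operatorname{dist}\big(s,\partial[f'(x;\cdot)](0)\big)\le\varepsilon L.
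$$
*If $f$ is L-smooth at $x$, then $s$ is also within distance $\varepsilon L$ of $\operatorname{cl}\operatorname{conv}\partial_{\mathrm L}f(x)$.*

*Proof.* By scaling, assume $L=1$. Put $\psi:=f'(x;\cdot)$, $m:=n-1$, and $\delta:=\varepsilon/4$. Evaluate $\tau:=\psi(e_{(n)})$, and define
$$
g(y):=\psi(\delta y,1)/\delta,\qquad
C:=\{c'\in\mathbb R^m:\ (c',c_n)\in\partial\psi(0)\text{ for some }c_n\text{ with }|c_n-\tau|\le2\delta\}.
$$
The set $C$ is compact, convex, and contained in $\mathbb B$.

For distinct $y,z\in\mathbb B$, Lebourg's theorem provides $w=(w',1)$ with $\|w'\|\le\delta$, and $c=(c',c_n)\in\partial\psi(w)$, such that $g(y)-g(z)=\langle c',y-z\rangle$. By (2.4), $c\in\partial\psi(0)$ and
$$
|c_n-\tau|\le|\psi(w)-\psi(e_{(n)})|+|\langle c',w'\rangle|\le2\delta .
$$
So $c'\in C$, and Assumption 3.3 holds.

Lemma 3.5 finds $s'$ within distance $\varepsilon/2$ of $C$ using $\lesssim\varepsilon^{-(n-2)/2}$ calls. Then $s:=(s',\tau)$ is within distance $\varepsilon/2+2\delta=\varepsilon$ of $\partial\psi(0)$. The remaining claims follow from (2.3) and (2.5). ∎

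Function values may replace directional derivatives if $\partial f(x)$ is enlarged to the Goldstein subdifferential $\partial_\delta f(x):=\operatorname{cl}\operatorname{conv}\bigcup_{\|y-x\|\le\delta}\partial f(y)$. Directional differentiability is then unnecessary.

**Corollary 3.7.** *Let $n\ge2$, $\delta>0$, and $\varepsilon\in(0,1]$, and let $f$ be $L$-Lipschitz on a neighborhood of $x+\delta\mathbb B$. A point within distance $\varepsilon L$ of $\partial_\delta f(x)$ can be computed from $\lesssim\varepsilon^{-(n-1)/2}$ values of $f$.*

*Proof.* By Lebourg's theorem, Lemma 3.5 applies to $g(y):=f(x+\delta y)/(\delta L)$ and $C:=\partial_\delta f(x)/L$. ∎

### 3.3 Convex functions of several variables

For convex functions, the oracle is a support function. The method below first spends about $q$ calls to locate several small caps of a projection of the subdifferential. It then reuses these caps, gaining a factor $e^{q}$ in accuracy for each bounded number of further calls. After $q$ such rounds, the total gain is $e^{q^2}$.

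For a nonempty compact convex set $D\subset\mathbb R^k$, call a triple $(u,\tau,y)$ with $\tau>0$ an *$\ell$-cap* of $D$ if
$$
\{z\in D:\ \langle u,z\rangle\ge\sigma_D(u)-\tau\}\subset y+\ell\mathbb B .
$$

**Lemma 3.8.** *Let $D\subset\mathbb B\subset\mathbb R^k$ be nonempty, compact, and convex. Given a unit vector $\nu$ and $\ell\in(0,\frac12]$, an $\ell$-cap $(u,\tau,y)$ with $\langle\nu,y\rangle\ge\sigma_D(\nu)-3\ell$ can be computed from $\lesssim\log(1/\ell)$ evaluations of $\sigma_D$.*

*Proof.* The function $h:=\sigma_D$ is convex and $1$-Lipschitz. Define
$$
\Delta_i(u,\rho):=\frac{h(u+\rho e_{(i)})-2h(u)+h(u-\rho e_{(i)})}\rho\in[0,2].
$$
We claim that
$$
\min_\pm\Delta_i\big(u\pm\tfrac\rho4e_{(i)},\tfrac\rho4\big)\le\tfrac23\Delta_i(u,\rho). \tag{3.4}
$$
To see this, subtract a supporting affine function at $0$ from $t\mapsto h(u+t\rho e_{(i)})/\rho$. The result is a convex function $\varphi\ge0$ with $\varphi(0)=0$ and $\Delta_i(u,\rho)=\varphi(1)+\varphi(-1)$. Since $\varphi(\pm\frac12)\le\frac23\varphi(\pm\frac14)+\frac13\varphi(\pm1)$, the two quantities on the left of (3.4) are
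$$
4\big(\varphi(\pm\tfrac12)-2\varphi(\pm\tfrac14)\big)\le\tfrac43\varphi(\pm1).
$$
Averaging them proves (3.4).

Put $\beta:=\ell/(4\sqrt k)$, $u^0:=\nu$, and $r_0:=\ell$. For $i=1,\dots,k$, start from $(u,\rho)=(u^{i-1},r_{i-1})$ and repeatedly pass to the better pair in (3.4). After $\lesssim\log(1/\ell)$ evaluations, this gives $(u^i,\rho_i)$ with $\Delta_i(u^i,\rho_i)\le\beta$. Set $r_i:=\beta\rho_i$. The balls $u^i+r_i\mathbb B$ are nested.

Let $u:=u^k$ and $\tau:=r_k$. Suppose that $z\in D$ satisfies $\langle u,z\rangle\ge h(u)-\tau$. Since $\|u-u^i\|\le r_i$ and $\tau\le r_i$, we have $\langle u^i,z\rangle\ge h(u^i)-3r_i$. Hence
$$
\pm z_i\le\frac{h(u^i\pm\rho_ie_{(i)})-h(u^i)}{\rho_i}+3\beta .
$$
These inequalities confine $z_i$ to a known interval of length at most $7\beta$. Taking $y_i$ to be its midpoint gives $\|z-y\|\le\ell$, so $(u,\tau,y)$ is an $\ell$-cap.

Finally, let $z$ maximize $\langle u,\cdot\rangle$ on $D$. As $\|u-\nu\|\le\ell$,
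$$
\langle\nu,y\rangle\ge\langle\nu,z\rangle-\ell\ge h(u)-2\ell\ge h(\nu)-3\ell.\qquad∎
$$

For $w\in(0,1]$, call a compact convex set $D$ *$w$-round* if $D\subset\mathbb B$ and its width $\sigma_D(\nu)+\sigma_D(-\nu)$ is at least $w$ for every unit vector $\nu$.

**Lemma 3.9.** *There is a constant $M=M(k,w)\ge1$ with the following property. If $D\subset\mathbb R^k$ is $w$-round and $0<\ell\le w/12$, then $\lesssim\log(1/\ell)$ evaluations of $\sigma_D$ yield $\ell$-caps $(u^j,\tau_j,y^j)$, $j=0,\dots,k$, such that the $y^j$ are affinely independent and*
$$
|a_0|+\|a\|\le M\max_j|a_0+\langle a,y^j\rangle|\qquad\text{for all }a_0\in\mathbb R,\ a\in\mathbb R^k. \tag{3.5}
$$

*Proof.* Obtain the first cap from Lemma 3.8 with any $\nu$. Given $y^0,\dots,y^{j-1}$ with $j\le k$, choose a unit vector $\nu$ normal to their affine hull. Applying Lemma 3.8 to $\nu$ and $-\nu$ gives caps whose points $y^\pm$ satisfy $\langle\nu,y^+-y^-\rangle\ge w-6\ell\ge w/2$. One of these points is at distance at least $w/4$ from the affine hull; keep its cap.

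The matrix with rows $(1,y^j)$ then has determinant at least $(w/4)^k$ in absolute value, and entries bounded by $2$. Cramer's rule gives (3.5). ∎

**Lemma 3.10.** *Suppose that a compact convex set $C\subset\mathbb B\subset\mathbb R^n$ contains a ball of radius $\varepsilon\in(0,\frac12]$. Without knowledge of this ball or of $\varepsilon$, a point of $C$ can be computed from $\lesssim\sqrt{\log(1/\varepsilon)}$ evaluations of $\sigma_C$.*

*Proof.* For each integer $q\ge1$, we describe a procedure of cost $\lesssim q$ that either returns a point of $C$ or gives up. It will not give up if $q^2\ge\log(1/\varepsilon)$. Running it for $q=1,2,4,\dots$ then proves the lemma.

Let $C_k$ be the projection of $C$ onto the first $k$ coordinates. We construct invertible affine maps $T_k$ of $\mathbb R^k$ for which $T_kC_k$ is $w_k$-round, with $w_k$ depending only on $k$. Two evaluations determine the interval $C_1$. Map it onto $[-1,1]$, and take $w_1:=1$.

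*Adding a coordinate.* Suppose that $k<n$ and $D:=T_kC_k$ is $w$-round, where $w=w_k$. Put $M:=M(k,w)$, and apply Lemma 3.9 with
$$
\ell:=\frac{we^{-q}}{12M^2},
$$
at a cost $\lesssim q$. Let $E:=\{(T_kz,t):(z,t)\in C_{k+1}\}$. Its height $H(E):=\max\{|t|:(z,t)\in E\}$ is at most $1$ and is found with two evaluations.

We will modify $E$ by shears $(z,t)\mapsto(z,t-\alpha(z))$ with $\alpha$ affine. These preserve the projection $D$ and the lengths of vertical segments. Since $E$ contains a vertical segment of length $2\varepsilon$, its height always remains at least $\varepsilon$.

In each round, put $r:=H(E)$ and $\mu_j:=\tau_j/(2r)$, and compute
$$
t_j:=\frac{\sigma_E(u^j,\mu_j)-\sigma_E(u^j,0)}{\mu_j},\qquad j=0,\dots,k.
$$
Let $(z,t)$ and $(z',t')$ be points of $E$ attaining $\sigma_E(u^j,0)$ and $\sigma_E(u^j,\mu_j)$, respectively. Comparing the two objectives at these points gives
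$$
t\le t_j\le t',\qquad\langle u^j,z'\rangle\ge\sigma_D(u^j)-2\mu_jr=\sigma_D(u^j)-\tau_j .
$$
So both $z$ and $z'$ lie in $y^j+\ell\mathbb B$. By convexity, $E$ contains a point $(z^j,t_j)$ with $\|z^j-y^j\|\le\ell$.

Let $\alpha$ be the affine function with $\alpha(y^j)=t_j$ for all $j$. By (3.5), its gradient has norm at most $Mr$. The set $E'$ obtained by shearing $E$ by $\alpha$ therefore contains points $(z^j,t_j')$ with
$$
|t_j'|=|\alpha(y^j)-\alpha(z^j)|\le M\ell r. \tag{3.6}
$$
Compute $r':=H(E')$. If $r'\le e^{-q}r$, replace $E$ by $E'$ and begin another round with the same caps. Otherwise, stop. Give up if $q+1$ rounds pass without stopping. Each round costs at most $2k+6$ evaluations. Giving up implies $\varepsilon\le e^{-q(q+1)}$, which is impossible when $q^2\ge\log(1/\varepsilon)$.

*Roundness after stopping.* Let $F:=\{(z,t/r'):(z,t)\in E'\}\subset2\mathbb B$. This set contains a point $(z^*,\pm1)$ with $\|z^*\|\le1$. By (3.6) and $r<e^qr'$, it also contains points $(z^j,\theta_j)$ with $|\theta_j|\le1/(4M)$.

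Let $W$ be the width of $F$ in a unit direction $(a,b)\in\mathbb R^k\times\mathbb R$. Choose $a_0$ so that $|a_0+\langle a,z\rangle+bt|\le W/2$ on $F$, and put $S:=|a_0|+\|a\|$. By (3.5),
$$
S\le M\Big(\frac W2+\frac{|b|}{4M}+\ell S\Big).
$$
Since $M\ell\le\frac12$, this gives $S\le MW+|b|/2$. The point $(z^*,\pm1)$ gives $|b|\le W/2+S$. Together, these imply $|b|\le3MW$ and $S\le3MW$, so $1\le\|a\|+|b|\le6MW$. Thus $\frac12F$ is $1/(12M)$-round. It is the image of $C_{k+1}$ under a known invertible affine map, which we take as $T_{k+1}$.

*Selecting a point.* Finally, $D:=T_nC$ is $w$-round with $w=w_n$. Apply Lemma 3.9 with $M:=M(n,w)$ and the constant $\ell:=w/(12nM)$, and let $\bar y$ be the average of $y^0,\dots,y^n$.

If $\bar y\notin D$, some unit vector $a$ satisfies $\langle a,z-\bar y\rangle\le0$ on $D$. Each $y^j$ is within distance $\ell$ of $D$, so the $n+1$ numbers $\langle a,y^j-\bar y\rangle$ are at most $\ell$. They sum to zero, so their absolute values are at most $n\ell$. Then (3.5) gives $1\le Mn\ell<1$, a contradiction. Hence $T_n^{-1}\bar y\in C$, and we return this point. ∎

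**Theorem 3.11.** *Let $X\subset\mathbb R^n$ be open and convex, let $f:X\to\mathbb R$ be convex, and let $x\in X$. Write $\Gamma:=\operatorname{diam}\partial f(x)$. The following hold with no further information about $f$.*

*(a) For each $\varepsilon\in(0,\frac12]$, a method making $\lesssim\sqrt{\log(1/\varepsilon)}$ calls has error at most $\varepsilon\Gamma$.*

*(b) If $\partial f(x)$ contains a ball of unknown radius $\rho>0$, a method making $\lesssim\sqrt{\log(\Gamma/\rho)}$ calls returns an exact subgradient.*

*Proof.* The $2n$ calls in the directions $\pm e_{(i)}$ determine the smallest axis-parallel box containing $\partial f(x)$. Let $c$ be its midpoint, which is the compass difference, and let $R\le\sqrt n\,\Gamma$ be the length of its diagonal. If $R=0$, return $c$. Otherwise, $C:=(\partial f(x)-c)/R$ lies in $\frac12\mathbb B$.

For (a), apply Lemma 3.10 to $C+(\varepsilon/\sqrt n)\mathbb B$. For (b), apply it to $C$, which contains a ball of radius $\rho/(\sqrt n\,\Gamma)$. In either case, if the lemma yields $z$, return $c+Rz$. ∎

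### 3.4 Compact convex sets in $\mathbb R^n$

In the plane, four support values locate a point of a compact convex set [8, Section 3.4]. The counterpart in any dimension is as follows.

**Corollary 3.12.** *For any nonempty compact convex $C\subset\mathbb R^n$ and $\varepsilon\in(0,\frac12]$, a point within distance $\varepsilon\operatorname{diam}C$ of $C$ can be computed from $\lesssim\sqrt{\log(1/\varepsilon)}$ evaluations of $\sigma_C$.*

*Proof.* Apply Theorem 3.11(a) to $\sigma_C$ at the origin. ∎

In particular, the convex rate also holds for functions that are regular in Clarke's sense, since these satisfy $f'(x;\cdot)=\sigma_{\partial f(x)}$.

## 4 Examples

Section 4.1 constructs functions on which no method can improve the orders above. Section 4.2 applies the results to the two classes of models considered in [8].

### 4.1 Counterexamples for stronger claims

The first construction shows that Theorem 3.6 is optimal. Following Ding and Yuan [5, Section 3], it chooses a direction by a union bound over pairs of calls, and interpolates the answers by a function with constant slope in that direction.

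**Proposition 4.1.** *Let $n\ge3$ and $N\ge2$. For every method making at most $N$ calls, there is a $1$-Lipschitz directionally differentiable function $f:\mathbb R^n\to\mathbb R$ on which its error at $0$ is at least $N^{-2/(n-2)}$. The function may be taken to be a minimum of finitely many convex functions.*

*Proof.* Answer every call with $0$. Let $d^1,\dots,d^N$ be the directions used, padding the list if necessary, and let $s$ be the output. For $i<j$, choose a two-dimensional subspace $V_{ij}$ containing $d^i$ and $d^j$. Put $\delta:=N^{-2/(n-2)}$ and $\gamma:=\sqrt{1-\delta^2}$.

The projection of a uniformly random unit vector onto an $(n-2)$-dimensional subspace is uniform in that subspace's unit ball. Such a vector therefore lies within distance $\delta$ of $V_{ij}$ with probability $\delta^{n-2}=N^{-2}$. Hence some unit vector $p$ is at distance at least $\delta$ from every $V_{ij}$. Let $\Pi$ be the orthogonal projection onto $p^\perp$. For $d\in V_{ij}$, we have $|\langle p,d\rangle|\le\gamma\|d\|$ and $\|\Pi d\|\ge\delta\|d\|$. So the convex $1$-Lipschitz functions
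$$
h_\pm(d):=\pm\delta\langle p,d\rangle+\gamma\|\Pi d\|
$$
are nonnegative on every $V_{ij}$. Define
$$
f_\pm(y):=\min_{1\le i\le N}\ \inf_{t\ge0}h_\pm(y-td^i).
$$
Each inner infimum is at least $-\|y\|$, and is convex, positively homogeneous, and $1$-Lipschitz in $y$. Thus $f_\pm$ is $1$-Lipschitz and directionally differentiable, with $f_\pm'(0;\cdot)=f_\pm$. Moreover, $f_\pm(d^j)=0$ for each $j$, so the method returns $s$ for both functions.

Since $f_\pm(y+tp)=f_\pm(y)\pm\delta t$ for all $y$ and $t$, every $c\in\partial f_\pm(0)$ satisfies $\langle c,p\rangle=\pm\delta$. The point $s$ is at distance at least $\delta$ from one of these two sets. ∎

The next construction shows that Theorem 3.11 is optimal. It answers the calls so that two polygons in distinct parallel planes remain consistent with all answers.

**Proposition 4.2.** *Let $n\ge3$ and $N\ge1$. For every method making at most $N$ calls, there is a convex piecewise-linear function $f:\mathbb R^n\to\mathbb R$ with $\partial f(0)\subset2\mathbb B$ on which its error at $0$ is at least $2^{-10N^2-3}$.*

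*Proof.* We use functions of the first three variables only. A call whose first three components vanish is answered by $0$ and otherwise ignored. We may therefore assume that $n=3$ and that all directions are nonzero. Write points as $(y,z)\in\mathbb R^2\times\mathbb R$, and put
$$
\ell_k:=\frac{4^{-k}}8,\qquad r_0:=1,\qquad r_{k+1}:=\frac{r_k\ell_k}{32(k+4)}.
$$

After $k$ calls, we hold a vector $a\in\mathbb R^2$, linear functions $\phi_1,\dots,\phi_{k+4}$ on $\mathbb R^3$, and closed discs $D_1,\dots,D_{k+4}\subset\mathbb R^2$ of radius $\ell_k$. The first four functions are always $y_1,-y_1,y_2,-y_2$. Initially $a=0$, and the four discs are centered at $e_{(1)},-e_{(1)},e_{(2)},-e_{(2)}$. With $\Phi:=\max_i\phi_i$, we maintain three properties.

1. Each $D_i$ lies in one of the initial discs, and in the $i$th one if $i\le4$.
2. On $W_i:=\{(y,z):y\in D_i,\ |z-\langle a,y\rangle|\le r_k\}$, we have $0<\phi_i=\Phi\le6$.
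3. The $j$th call, in direction $d^j$, received an answer $h_j>0$ for which $\phi_{j+4}=\langle d^j,\cdot\rangle/h_j$.

These hold for $k=0$. If $o^i$ denotes the center of $D_i$, then property 1 implies
$$
\max_{i\le4}\langle b,o^i\rangle\ge\|b\|_\infty-\tfrac18\|b\|\ge\tfrac12\|b\|\qquad\text{for all }b\in\mathbb R^2. \tag{4.1}
$$

*Tilting the plane.* Let $d$ be the next direction. Write $r:=r_k$, $\ell:=\ell_k$, and $\gamma:=r/(8(k+4))$. Identify each linear function with its coefficient vector $(c,c_3)\in\mathbb R^2\times\mathbb R$, and let $V_i:=\operatorname{span}\{\phi_i,d\}$.

For each $i$, the points $-c/c_3$ with $(c,c_3)\in V_i$ and $c_3\ne0$ lie on a single line. The $\gamma$-neighborhoods of these $k+4$ lines cover an area of at most $(k+4)\gamma r=r^2/8$ in the disc $a+\frac r4\mathbb B$, whose area is $\pi r^2/16$. Choose an uncovered point $a'$ of this disc. Then
$$
\|c+c_3a'\|\ge\gamma|c_3|\qquad\text{for all }(c,c_3)\in V_i\text{ and all }i. \tag{4.2}
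$$
In particular, $\langle d,\cdot\rangle$ is not identically zero on the plane $z=\langle a',y\rangle$. Also, $|\langle a'-a,y\rangle|\le r/2$ on every $D_i$.

*Answering the call.* Put $x^i:=(o^i,\langle a',o^i\rangle)\in W_i$, and answer
$$
h:=\max_i\frac{\langle d,x^i\rangle}{\phi_i(x^i)}.
$$
By (4.1), $h>0$. Let $\phi:=\langle d,\cdot\rangle/h$ and $\chi_i:=\phi_i-\phi\in V_i$. Then $\chi_i(x^i)\ge0$ for all $i$, with equality for some $i=i_*$.

Fix $i$, and let $(c,c_3)$ be the coefficients of $\chi_i$. Choose a unit vector $\nu$ with $\langle c+c_3a',\nu\rangle=\|c+c_3a'\|$. Let $D_i^\pm\subset D_i$ be the discs of radius $\ell/4$ centered at $o^i\pm\frac\ell2\nu$, and put
$$
W_i^\pm:=\{(y,z):y\in D_i^\pm,\ |z-\langle a',y\rangle|\le r_{k+1}\}\subset W_i .
$$
Since $r_{k+1}=\gamma\ell/4$, inequality (4.2) shows that, on $W_i^\pm$,
$$
\pm\big(\chi_i-\chi_i(x^i)\big)\ge\tfrac\ell4\|c+c_3a'\|-r_{k+1}|c_3|\ge0 .
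$$
Thus $\phi_i\ge\phi$ on $W_i^+$ for each $i$, while $\phi\ge\phi_{i_*}=\Phi>0$ on $W_{i_*}^-$. Replace $a$ by $a'$ and each $D_i$ by $D_i^+$. Append the function $\phi$ and the disc $D_{i_*}^-$.

It remains to check that $\phi\le6$ on $W_{i_*}^-$. Write $\phi(y,\langle a',y\rangle)=\langle b,y\rangle$. For $i\le4$, we have $\langle b,o^i\rangle\le\phi_i(x^i)\le\frac98$, so $\|b\|\le\frac94$ by (4.1). Hence $\phi\le\frac94\cdot\frac98<3$ at the center of $W_{i_*}^-$. This set is centrally symmetric and $\phi$ is positive on it, so $\phi\le6$ throughout. All three properties are preserved.

*The two polygons.* After any number $k$ of calls, define
$$
C_\pm:=\{(y,z):\ \Phi(y,z)\le1,\ \ z-\langle a,y\rangle=\pm r_k/6\}.
$$
Fix $i$, and let $x(t):=(o^i,\langle a,o^i\rangle+t)\in W_i$ for $|t|\le r_k$. At the point $x(t)/\Phi(x(t))$, we have $\phi_i=\Phi=1$, and $z-\langle a,y\rangle$ equals $t/\Phi(x(t))$. By continuity and property 2, this quotient takes both values $\pm r_k/6$. So $C_\pm$ are nonempty and $\max_{C_\pm}\phi_i=1$. Property 3 now gives $\sigma_{C_\pm}(d^j)=h_j$ for all $j\le k$. Both functions $f_\pm:=\sigma_{C_\pm}$ therefore agree with every answer, and $\partial f_\pm(0)=C_\pm$.

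We have $\|a\|\le\frac14\sum_jr_j\le\frac12$, and $\|y\|_\infty\le1$ on $C_\pm$. It follows that $C_\pm\subset2\mathbb B$ and
$$
\operatorname{dist}(C_+,C_-)\ge\frac{r_k}{3\sqrt{1+\|a\|^2}}\ge\frac{r_k}4 .
$$
An output after $k\le N$ calls thus has error at least $r_N/8$ for one of $f_\pm$. Finally, $r_{k+1}/r_k\ge2^{-3k-10}$, so $r_N\ge2^{-10N^2}$. ∎

Adding $(r_N/16)\mathbb B$ to both polygons leaves them disjoint and changes each answer by a known amount. The order in Theorem 3.11(b) is therefore optimal as well. The construction also rules out exact methods that have no fixed budget.

**Corollary 4.3.** *For $n\ge3$, no method returns an element of $\partial f(0)$ after finitely many calls for every convex $f:\mathbb R^n\to\mathbb R$, even if the number of calls may depend on $f$.*

*Proof.* Answer as in the proof of Proposition 4.2, where the answers do not depend on $N$. If the method stops, it fails for $f_+$ or $f_-$. If it never stops, then the successive sets $C_+\subset2\mathbb B$ have a subsequence converging in the Hausdorff metric to a compact convex set $C$, by Blaschke's selection theorem [14]. The function $\sigma_C$ agrees with all the answers, so the method never stops on $\sigma_C$. ∎

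### 4.2 Applications

#### 4.2.1 Solutions of parametric differential equations

Let $F$, $x_0$, and $g$ be directionally differentiable and Lipschitz, with known constants $L_F$, $L_0$, and $L_g$. For parameters $p\in\mathbb R^n$ with $n\ge3$, consider the scalar cost $\phi(p):=g(x(T,p))$, where
$$
\dot x=F(x),\qquad x(0,p)=x_0(p).
$$
By [12, Theorem 7] and the chain rule, $\phi'(p;d)=g'(x(T,p);y(T))$, where $y$ solves
$$
\dot y=F'(x(t,p);y),\qquad y(0)=x_0'(p;d).
$$
Grönwall's inequality shows that $\phi$ has Lipschitz constant $L:=L_gL_0e^{L_FT}$. Theorem 3.6 therefore yields a point within distance $\varepsilon L$ of $\partial\phi(p)$ from $\lesssim\varepsilon^{-(n-2)/2}$ exact solutions of the auxiliary system, whatever the number of state variables.

#### 4.2.2 Optimal-value functions

Let $F$ be continuously differentiable, let $Y$ be nonempty and compact, and put $\phi(x):=\min_{y\in Y}F(x,y)$ for $x\in\mathbb R^n$. Let $S$ be the convex hull of the gradients $\nabla_xF(x,y)$ over all minimizers $y$. Danskin's theorem [4] gives $\sigma_S(d)=-\phi'(x;-d)$, and (2.3) then gives $S\subset\partial\phi(x)$. By Corollary 3.12, a point within distance $\varepsilon\operatorname{diam}S$ of $\partial\phi(x)$ can be computed from $\lesssim\sqrt{\log(1/\varepsilon)}$ directional derivatives. This requires neither convexity of $\phi$ nor uniqueness of the minimizer.

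## 5 Conclusion

Two is the largest dimension in which a deterministic method can always obtain an exact subgradient from finitely many directional derivatives. In each higher dimension, accuracy $\varepsilon$ costs $\Theta(\varepsilon^{-(n-2)/2})$ evaluations in general and $\Theta(\sqrt{\log(1/\varepsilon)})$ under convexity.

These results count exact oracle calls in fixed dimension. The constants in the upper bounds grow rapidly with $n$, and the nonconvex method needs a bound on the size of the subgradients. The best dependence on $n$, the effect of rounding errors, and the cost of fixing all directions in advance are not determined here.
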